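# Weak universality in structured environments: the exact sensory tradeoff for Gaussian reward landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must a sensor be when similar stimuli earn similar rewards, and how must it grow as an organism acquires new actions? We answer both questions in a high-dimensional model. Stimuli are uniform on a sphere in $n$ dimensions, and each of $e^{n\kappa}$ actions has an independent isotropic Gaussian reward landscape with a smooth, convex covariance function. We prove that, as $n\to\infty$, the rate-distortion function per dimension converges to an explicit curve determined by $\kappa$ and the covariance. We also find the exact tradeoffs for sensors without delay and for sensors wired before the environment is known. At fixed distortion, the limiting rate is $\frac14\log\kappa+O(1)$ for large $\kappa$. Fixed wiring is strictly suboptimal at every positive rate, but its relative loss vanishes as $\kappa$ grows.

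---

A sensor benefits its owner only through the actions that it helps to select. Its necessary size should therefore depend on how rewards vary with the stimulus, and on how many actions are available.

Marzen and DeDeo [1] proposed that sensor size can nevertheless be fixed in advance. In their model, the costs of confusing environmental states are independent random variables. Simulations, and calculations at extreme distortions, suggested that the rate-distortion function depends only on the ensemble from which the environment is drawn. They called this weak universality. In that model no stimulus resembles another, and the rate at a fixed tolerable distortion stays bounded as the environment grows [2]. Ref. [1] left open what happens when distortions have structure. It also suggested that a growing set of actions should raise the required sensor size.

Here, we solve a model that has both structure and a variable action repertoire. The number of neurons is proportional to the stimulus dimension, and an optimal sensor may rely on actions whose reward landscapes are exponentially atypical. Weak universality holds nonetheless, and the limiting curve is given by an optimization over two scalars.

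Each landscape is a spherical spin glass, and we use ideas from that subject. Our formula is a relative of the Crisanti–Sommers functional [3,4]. The decomposition into a center and a surrounding band, with estimates uniform over centers, is due to Subag [5], and Belius proved a general upper bound of this type [6]. Upper deviations of free energies and ground states have been studied in Refs. [7–11]. In particular, Pei [11] combines bands with Ramsey's theorem for Ising spins, and Huang and Sellke [9] use planting and interpolation upper bounds to obtain lower bounds. Those works concern a single landscape. To our knowledge, the rate-distortion function of a repertoire of them has not been determined before.

## Relating rewards to the rate-distortion function

The stimulus $X$ has the uniform law $\nu$ on the unit sphere $S\subset\mathbb R^n$. We call
$$\xi(t)=\sum_{p\ge0}c_pt^p$$
a *kernel* if all $c_p\ge0$, $\xi''(1)<\infty$, and $\xi$ is convex on $[-1,1]$. A *landscape* with kernel $\xi$ is a continuous centered Gaussian field $h$ on the unit ball with
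$$\mathbb E\,h(x)h(x')=\xi(x\cdot x')/n.$$

Examples of kernels are $t$, the even powers of $t$, and the squared exponential $e^{c(t-1)}$. By Schoenberg's theorem [12], every continuous function of Euclidean distance that is a covariance in all dimensions is a mixture of squared exponentials. All of these are therefore covered, provided that $\xi''(1)<\infty$.

Fix $\kappa>0$ and a nonconstant kernel with $\xi(1)=1$. An environment consists of $A=\lceil e^{n\kappa}\rceil$ independent landscapes $r_1,\dots,r_A$, where $r_a(x)$ is the reward for action $a$ at stimulus $x$. We label each percept by the action that it triggers. As in Ref. [1], distortion is forgone reward:
$$d(x,a)=\max_{a'}r_{a'}(x)-r_a(x).$$

Logarithms are natural, and $R$ denotes rate per dimension. We compare three kinds of sensor.

An *instantaneous* sensor has $nR/\log 2$ binary neurons, so it can trigger at most $e^{nR}$ actions. Its best reward is
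$$W_n(R)=\max_{|C|\le e^{nR}}\int\max_{a\in C}r_a\,d\nu .$$

A *Shannon* sensor may code over long blocks. Its best reward is
$$V_n(R)=\sup\{\langle r_Y(X)\rangle:\ I[X;Y]\le nR\},$$
where the supremum is over channels from stimuli to actions, and the average is over $(X,Y)$ in the given environment.

A *hard-wired* sensor partitions $S$ into at most $e^{nR}$ cells $B_j$ before the environment is drawn. Only the action assigned to each cell is learned. Its best expected reward is
$$U_n(R)=\sup_{(B_j)}\ \mathbb E\sum_j\max_a\int_{B_j}r_a\,d\nu .$$

## Weak universality with structure

Put
$$q_R=1-e^{-2R},\qquad \ell_R(q)=R+\tfrac12\log(1-q),$$
and define $W=W(R,\kappa)\ge0$ by
$$W^2=\max_{0\le q\le q_R}\ \inf_{\lambda\ge1}F(q,\lambda),\tag{1}$$
$$F(q,\lambda)=\Big[\xi(q)+\frac{1-\xi(q)}{\lambda}\Big]\Big[2\kappa+2(\lambda-1)\ell_R(q)+\log\big(1+(\lambda-1)q\big)\Big].$$
Let $\widehat W$ be the least concave majorant of $W$ as a function of $R\in[0,\infty)$.

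**Theorem 1.** *For every nonconstant kernel with $\xi(1)=1$ and every $\kappa>0$,*
$$\sup_{R\ge0}|W_n(R)-W(R,\kappa)|\to0,\qquad \sup_{R\ge0}|V_n(R)-\widehat W(R,\kappa)|\to0$$
*in probability. The reward with full information tends to $\sqrt{2\kappa}$. For each $D>0$, the rate-distortion function of $d$, divided by $n$, converges in probability to*
$$R^*(D,\kappa)=\min\{R\ge0:\ \widehat W(R,\kappa)\ge\sqrt{2\kappa}-D\}.$$

The parameter $q$ measures tuning. In the code that we construct, each percept serves stimuli near a band $\{x:x\cdot\sigma=q\}$ around a center with $|\sigma|^2=q$. Locating the stimulus in such a band costs $-\frac12\log(1-q)$ nats per dimension. The remaining $\ell_R(q)$ nats select the well-rewarded stimuli within the band.

The proof reduces to a question about one landscape. Let
$$T(I)=\max\{E:\ \nu(h\ge E)\ge e^{-nI}\}.$$
A sensor with $e^{nR}$ percepts needs each percept to serve a set of measure about $e^{-nR}$. It can choose the corresponding actions from the best fraction $e^{-n(\kappa-R)}$ of the repertoire. We therefore need that extreme quantile of $T(R)$.

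**Proposition 2.** *Assume in addition that $\xi(0)>0$. For $R\ge0$, $\epsilon>0$ and all large $n$,*
$$\mathbb P\big(T(R)>W+\epsilon\big)\le e^{-n(\kappa-R)}.\tag{2}$$
*If $R>0$ and $W<\sqrt{2\kappa}$, then also*
$$\mathbb P\big(T(R+\epsilon)\ge W-\epsilon\big)\ge e^{-n(\kappa-R+\epsilon)}.\tag{3}$$

The lower bound is the harder one. Several values of $q$ can compete in Eq. (1), while moments of a partition function determine only the convex envelope of a large-deviation cost. We instead plant a signal on a smaller sphere inside the ball, whose radius is read off from the optimizer of Eq. (1). Optimality of $q$ implies both that this planting produces the required center and that the surrounding band delivers the required reward. The appendix contains all proofs.

## Implications for growing organisms

The following results hold under the assumptions of Theorem 1. The first confirms, in this model, the suggestion of Ref. [1] that new actions call for new neurons.

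**Corollary 3.** *For fixed $D>0$, the rate $R^*(D,\kappa)$ is nondecreasing in $\kappa$, and*
$$R^*(D,\kappa)=\tfrac14\log\kappa+O(1)\qquad(\kappa\to\infty).$$
*The same statements hold with $W$ in place of $\widehat W$. The limiting distortion vanishes exactly when $R\ge R_0$, where*
$$R_0=\min_{0\le q<1}\Big\{\kappa\big(1-\xi(q)\big)-\tfrac12\big[q+\log(1-q)\big]\Big\}.\tag{4}$$

Since $\kappa$ is itself logarithmic in the number of actions, the required growth is very slow.

The second result gives the value of plastic wiring.

**Corollary 4.** *For every $R\ge0$, $U_n(R)\to U:=\sqrt{2\kappa\,\xi(q_R)}$. For $R>0$,*
$$U<W\le U+\sqrt{2R\big(1-\xi(q_R)\big)}.\tag{5}$$

The value $U$ is attained by a geometric quantizer that ignores the rewards. At fixed $R>0$, Eq. (5) gives $U/W\to1$ as $\kappa\to\infty$. Thus reward-blind coding, in the spirit of Barlow [13], becomes optimal among instantaneous sensors when the repertoire is large. Moreover, one sensor of fixed size and wiring secures the fraction $\sqrt{\xi(q_R)}$ of the full-information reward, whatever the value of $\kappa$. Growth is needed to hold the absolute loss fixed, but a fixed sensor keeps the relative loss bounded. A related price of universality, for codebooks under an unknown quadratic metric, is studied in Ref. [14].

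The third result shows that structure can be useless to a small sensor.

**Corollary 5.** *If $\xi(0)=\xi'(0)=0$, then for every $\kappa$ there is $R_1>0$ such that $W=\widehat W=\sqrt{2R}$ for $0\le R\le R_1$.*

The value $\sqrt{2R}$ is the reward obtained from $e^{nR}$ blindly chosen actions. At a small fixed rate, enlarging the repertoire therefore brings no gain over a whole interval of $\kappa$. By Eq. (5), it eventually brings an unbounded gain. A phase transition separates these regimes.

Finally, $W$ need not be concave. For $\xi(t)=t^4$, Eq. (5) gives $W/\sqrt{2\kappa}\to(1-e^{-2R})^2$ as $\kappa\to\infty$, so $W<\widehat W$ at some rates when $\kappa$ is large. The rate-distortion function then underestimates the size of an instantaneous sensor by a number of neurons proportional to $n$.

These conclusions concern the leading order in $n$. Correlated actions, anisotropic stimuli and non-Gaussian rewards are not covered.

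## Appendix A: Level sets of one landscape

We use Dudley's entropy bound and Gaussian concentration [15], together with three facts about continuous centered Gaussian fields on compact sets.

* **Slepian [15].** If $X$ and $Y$ have equal variances and the covariance of $X$ is pointwise at least that of $Y$, then $\max X$ is stochastically at most $\max Y$.
* **Kahane [16].** If the covariance of $X$ is pointwise at least that of $Y$, then $\mathbb E\,\Gamma(\int e^{X-\mathbb EX^2/2}d\nu)\ge\mathbb E\,\Gamma(\int e^{Y-\mathbb EY^2/2}d\nu)$ for convex $\Gamma$ of polynomial growth.
* **Ehrhard [17].** If $H$ is a continuous convex functional of the field, then $t\mapsto\Phi^{-1}(\mathbb P(H\le t))$ is concave. Here $\Phi$ is the normal distribution function.

In this appendix $\xi$ is any kernel, not necessarily normalized. Define
$$M(q)=\max_{|\sigma|^2=q}h(\sigma),\qquad \theta(q)=\xi(1)-\xi(q)-(1-q)\xi'(q)\ge0,$$
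$$f_{b,q}(y,\chi)=\frac by+\frac{y\xi(q)+\chi\xi'(q)}2+\frac1{2y}\log\Big(1+\frac{yq}\chi\Big).$$
For random variables, $X\lesssim Y$ means that for all $\epsilon,L>0$ we have $\mathbb P(X>Y+\epsilon)\le e^{-Ln}$ for large $n$.

**Lemma A1.** *For all $\epsilon,L>0$ there is $\delta>0$ such that, with probability at least $1-e^{-Ln}$ for large $n$, $|h(x)-h(x')|\le\epsilon$ whenever $|x-x'|\le\delta$. Also, $\mathbb P(\sup|h|>C+t)\le2e^{-cnt^2}$, where $c,C>0$ depend only on $\xi$.*

*Proof.* The increments satisfy
$$n\,\mathbb E(h(x)-h(x'))^2\le(\xi'(1)+\xi''(1))|x-x'|^2.$$
By Dudley's bound, the largest increment over distance $\delta$ has mean $O(\delta\sqrt{\log(3/\delta)})$. Each such increment has variance $O(\delta^2/n)$, so Gaussian concentration gives the first claim. The second follows in the same way. ∎

**Lemma A2.** *For $I\ge0$,*
$$T(I)\lesssim\max_{0\le q\le q_I}\Big\{M(q)+\sqrt{2\theta(q)\ell_I(q)}\Big\}.$$

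*Proof.* Choose $\eta$ small, then an integer $k$ large, then $\delta$ small. Divide $[-1,1]$ into finitely many intervals $J$ of length at most $\delta$. Let $\mathcal T_J\subset S^k$ consist of the tuples whose pairwise overlaps all lie in $J$. For each nonempty $\mathcal T_J$, fix $q\in J$ with $q\ge-1/(k-1)$. The average overlap of any tuple in $\mathcal T_J$ is such a point.

The Gram matrix $Q$ of $k$ uniform points has density $e^{o(n)}(\det Q)^{(n-k-1)/2}$. When all overlaps equal $q$, its determinant is at most $k(1-q)^{k-1}$. Our choice of parameters therefore gives, for large $n$,
$$\nu^k(\mathcal T_J)\le\exp\big(nk[\tfrac12\log(1-q+\eta)+\eta]\big).\tag{6}$$

For a tuple in $\mathcal T_J$ with mean $\bar x$, put $\Delta=\frac1k\sum_ih(x^i)-h(\bar x)$. By convexity of $\xi$,
$$n\operatorname{Var}\Delta=\xi(q)+\frac{\xi(1)-\xi(q)}k-\xi\Big(q+\frac{1-q}k\Big)+O(\delta)\le\frac{\theta(q)+\eta}k .$$
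Set
$$l_J=I+\tfrac12\log(1-q+\eta)+3\eta,\qquad t_J=\sqrt{2(\theta(q)+\eta)(l_J)_+}.$$
The expected measure of $\mathcal T_J\cap\{\Delta>t_J\}$ is at most $e^{-nk(I+2\eta)}$. Outside an event of probability $O(e^{-nk\eta})$, these sets all have measure at most $e^{-nk(I+\eta)}$. We may take $k\eta$ larger than any prescribed $L$.

Let $B=\{x\in S:h(x)\ge T(I)\}$, so that $\nu(B)\ge e^{-nI}$. By Ramsey's theorem there is $k'=k'(k,\delta)$ such that any $k'$ points contain a $k$-tuple in some $\mathcal T_J$. Apply this to independent uniform points of $B$. A union bound gives an interval $J$ with
$$\nu^k(B^k\cap\mathcal T_J)\ge c(k,\delta)\,e^{-nkI},\qquad c(k,\delta)>0.$$
For large $n$, some tuple in this set has $\Delta\le t_J$, and hence $T(I)\le h(\bar x)+t_J$.

Comparison with Eq. (6) gives $l_J\ge0$, so $q\le q_I+7\eta$. Also $\big||\bar x|^2-q\big|\le\delta+2/k$. Replace $q$ by the nearest point of $[0,q_I]$, and move $\bar x$ radially to that squared norm. By Lemma A1 and uniform continuity, the resulting error is at most any prescribed $\epsilon$. ∎

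By Lemma A1, for given $\epsilon$ and $L$ the maximum in Lemma A2 can be restricted to a fixed finite grid.

The next lemma is a one-step bound of Guerra type [18].

**Lemma A3.** *For $q\in[0,1]$, $y,\chi>0$ and real $b,u$,*
$$\mathbb P\big(M(q)\ge f_{b,q}(y,\chi)+u\big)\le e^{-n(b+yu)}.$$

*Proof.* By Markov's inequality, it suffices to show that $\mathbb Ee^{nyM(q)}\le e^{nyf_{0,q}(y,\chi)}$. This is immediate for $q=0$, so let $q>0$.

Let $\gamma_0,\gamma_1\in\mathbb R$ and $\gamma\in\mathbb R^n$ be independent standard Gaussians, independent of $h$. Consider the fields
$$h(\sigma)+\sqrt{q\xi'(q)/n}\,\gamma_0\qquad\text{and}\qquad\sqrt{\xi'(q)/n}\,\gamma\cdot\sigma+\sqrt{\xi(q)/n}\,\gamma_1 .\tag{7}$$
Convexity gives $\xi(t)+q\xi'(q)\ge\xi'(q)t+\xi(q)$, with equality at $t=q$. Slepian's inequality on $|\sigma|^2=q$ yields
$$\mathbb Ee^{nyM(q)}\le e^{ny^2[\xi(q)-q\xi'(q)]/2}\ \mathbb Ee^{y\sqrt{nq\xi'(q)}\,|\gamma|}.$$
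With $v=yq/(\chi+yq)$, bound the last exponent by $v|\gamma|^2/2+ny^2q\xi'(q)/(2v)$. The identity $\mathbb Ee^{v|\gamma|^2/2}=(1-v)^{-n/2}$ finishes the proof. ∎

**Lemma A4 (planting).** *Let $y>0$. Suppose that*
$$G(s)=\tfrac12\big[y^2\xi(s)+s+\log(1-s)\big]$$
*has a unique maximizer $q$ on $[0,1)$, and put $b=G(q)$. For every $\epsilon>0$ and all large $n$, each of the following events has probability at least $e^{-n(b+\epsilon)}$:*
$$\text{(a)}\ \ T\big(\tfrac12y^2\xi(1)-b+\epsilon\big)\ge y\xi(1)-\epsilon,\qquad \text{(b)}\ \ M(q)\ge f_{b,q}\big(y,y(1-q)\big)-\epsilon .$$

*Proof.* Let
$$Z=\int e^{nyh}d\nu,\qquad\Lambda=Z/\mathbb EZ,\qquad b_n=\tfrac1n\mathbb E[\Lambda\log\Lambda].$$
Jensen's inequality gives $0\le b_n\le y^2\xi(1)/2$.

*Step 1: $b_n\ge b$.* We have $G'(q)=0$. This includes the case $q=0$, because $G'(0)\ge0$. Thus $\tau:=y^2\xi'(q)$ equals $q/(1-q)$.

Apply Kahane's inequality on $S$, with $\Gamma(z)=z\log z$, to $ny$ times the fields in Eq. (7). The quantity $\mathbb E\Gamma$ is additive over independent factors of mean one, and a scalar Gaussian exponent contributes half its variance. The linear field contributes the relative entropy of the law of $\gamma+\sqrt{n\tau}X$ with respect to that of $\gamma$. By the capacity bound for the Gaussian channel [19], this contribution is
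$$\tfrac{n\tau}2-I[X;\gamma+\sqrt{n\tau}X]\ge\tfrac n2[\tau-\log(1+\tau)].$$
Therefore
$$b_n\ge\tfrac12\big[\tau-\log(1+\tau)-q\tau+y^2\xi(q)\big]=G(q).$$

*Step 2: planting produces a large level set.* Draw $X^*\sim\nu$ and add $y\xi(X^*\cdot x)$ to an independent landscape. The resulting field $h$ has density $\Lambda$ with respect to the original law. Given $h$, the point $X^*$ has the Gibbs law $Z^{-1}e^{nyh}d\nu$.

Under the planted law, $h(X^*)\to y\xi(1)$ in probability. Gaussian concentration given $X^*$, with rotation invariance, shows that $\frac1n\log\Lambda-b_n\to0$ in probability as well. So, with planted probability tending to one, $|\frac1n\log\Lambda-b_n|\le\epsilon$ and the set $\{|h-y\xi(1)|\le\epsilon\}$ has Gibbs mass at least $1/2$.

On this event, that set has $\nu$-measure at least $\frac12Ze^{-ny(y\xi(1)+\epsilon)}$. Under the original law, the event has probability at least $\frac12e^{-n(b_n+\epsilon)}$. After renaming $\epsilon$, we obtain
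$$\mathbb P\Big(T\big(\tfrac12y^2\xi(1)-b_n+\epsilon\big)\ge y\xi(1)-\epsilon\Big)\ge e^{-n(b_n+\epsilon)}.\tag{8}$$

*Step 3: identifying the center.* Take any subsequence along which $b_n\to b'$. Apply Lemma A2 to Eq. (8), using $\sqrt{2\theta\ell}\le y\theta/2+\ell/y$. For each $\epsilon$ and large $n$, there is a grid point $s$, bounded away from $1$, with
$$\mathbb P\Big(M(s)\ge f_{b',s}\big(y,y(1-s)\big)-O(\epsilon)\Big)\ge e^{-n(b'+O(\epsilon))}.\tag{9}$$
Let $\epsilon\to0$ along a further subsequence on which these grid points converge. By Lemma A1, Eq. (9) holds along it for one fixed $s<1$ and every $\epsilon$.

Lemma A3 now forces $(y,y(1-s))$ to minimize $f_{b',s}$ over $(0,\infty)^2$. The derivatives in $\chi$ and in the common scale of $(y,\chi)$ therefore vanish:
$$y^2(1-s)\xi'(s)=s,\qquad b'-\tfrac12\log(1-s)=\tfrac12y^2\big[\xi(s)+(1-s)\xi'(s)\big].$$
These equations give $b'=G(s)$. Step 1 and uniqueness of the maximizer imply that $s=q$ and $b'=b$. Since the initial subsequence was arbitrary, Eqs. (8) and (9) prove (a) and (b). ∎

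**Lemma A5 (bands).** *For $q\in[0,1)$, let*
$$\xi_q(s)=\xi\big(q+(1-q)s\big)-\xi(q)-(1-q)\xi'(q)s.$$
*Suppose that $\beta>0$ and $\beta^2\xi_q(s)+s+\log(1-s)<0$ for $0<s<1$. Then, for every $I>\frac12\beta^2\theta(q)-\frac12\log(1-q)$,*
$$M(q)+\beta\theta(q)\lesssim T(I).$$

*Proof.* Write $\theta=\theta(q)$ and $I_0=\beta^2\theta/2$. The function $\xi_q$ is a kernel with $\xi_q(1)=\theta$. Let $\tilde h$ be a landscape with this kernel, and let $\tilde T$ be its level function. We first show that
$$\beta\theta\lesssim\tilde T(I')\qquad\text{for every }I'>I_0.\tag{10}$$
This is trivial if $\theta=0$. Otherwise we use Ehrhard's inequality to control the lower tail, following the idea of Ref. [20].

For small $\epsilon$, let $H$ be the supremum of the averages of $\tilde h$ over sets of measure at least $e^{-n(I_0+\epsilon)}$. It is convex in $\tilde h$, and
$$\tilde T(I_0+\epsilon)\le H\le\tilde T(I_0+2\epsilon)+2e^{-n\epsilon}\sup|\tilde h|.\tag{11}$$
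Let $\varphi(t)=\Phi^{-1}(\mathbb P(H\le t))$. Lemma A4(a), with $b=0$, gives $\mathbb P(H>\beta\theta-\epsilon)\ge e^{-o(n)}$. Hence
$$\varphi(\beta\theta-\epsilon)\le o(\sqrt n).$$
Jensen's inequality gives $e^{n\beta H}\le e^{n(I_0+\epsilon)}\int e^{n\beta\tilde h}d\nu$, so $\mathbb P(H>\beta\theta+2\epsilon/\beta)\le e^{-n\epsilon}$. Hence, for large $n$,
$$\varphi(\beta\theta+2\epsilon/\beta)\ge\sqrt{n\epsilon}.$$
Concavity of $\varphi$ now gives, for fixed $u>0$ and large $n$,
$$\mathbb P(H\le\beta\theta-\epsilon-u)\le e^{-c(\beta)nu^2/\epsilon}.$$
Since $\epsilon$ can be arbitrarily small, Eq. (11) and Lemma A1 prove Eq. (10).

Now fix $\sigma$ with $|\sigma|^2=q$, and a hyperplane orthogonal to $\sigma$. For unit vectors $e$ in that hyperplane, comparison of covariances gives the representation in law
$$h\big(\sigma+\sqrt{1-q}\,e\big)=h(\sigma)+\zeta\cdot e+\tilde h(e).$$
The three terms are independent, $\zeta$ is a Gaussian vector, and $\tilde h$ has covariance $\xi_q/n$.

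Condition on $\zeta$, and choose a plane $\Pi$ containing $\sigma$ and $\zeta$. Apply Eq. (10) in $\Pi^\perp$, which has dimension $n-2$. Outside an event of probability $e^{-L'n}$, for any prescribed $L'$, a fraction at least $e^{-n(I_0+\epsilon)}$ of the unit vectors $e\in\Pi^\perp$ satisfy
$$h\big(\sigma+\sqrt{1-q}\,e\big)\ge h(\sigma)+\beta\theta-\epsilon.$$

The projection of $X\sim\nu$ onto $\Pi$ has density proportional to $(1-|p|^2)^{(n-4)/2}$, and is independent of the direction of its projection onto $\Pi^\perp$. Consequently, for any fixed $\delta>0$, the $\delta$-neighborhood of the points just found has measure at least
$$(1-q)^{n/2}e^{-n(I_0+\epsilon)-o(n)}.$$
Choose $\delta$ from Lemma A1. Then take $L'$ large enough for a union bound over a $\delta$-net of centers, which has at most $(3/\delta)^n$ elements. A net point closest to the maximizer defining $M(q)$ gives the claim. ∎

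## Appendix B: The variational formula

In this appendix $\xi(1)=1$ and $0<\xi(0)<1$.

Eq. (1) shows that $W$ is nondecreasing in $R$ and that $W(0,\kappa)=\sqrt{2\kappa\xi(0)}$. Taking $\lambda=1$ gives $W\le\sqrt{2\kappa}$. Taking $q=0$ gives equality when $R\ge\kappa$.

For $R>0$, the quantities $q$ and $\ell_R(q)$ cannot both be small. Thus $F\to\infty$ as $\lambda\to\infty$, uniformly in $q$ and locally uniformly in $(R,\kappa)$. The infimum is therefore attained, and $W$ is continuous there. At $R=0$, continuity follows from upper semicontinuity and the bound $W\ge\sqrt{2\kappa\xi(0)}$.

Put $b=\kappa-R$. For $\beta>0$ and $w\ge0$, define
$$y=\beta+w,\qquad z(s)=\beta(1-s)+w(q-s)_+,$$
$$\Psi(q,\beta,w)=\frac{\beta+w\xi(q)}2+\frac by+\frac12\int_0^{q_R}\frac{ds}{z(s)}.\tag{12}$$
Evaluating the integral gives
$$\Psi=f_{b,q}\big(y,\beta(1-q)\big)+\frac{\beta\theta(q)}2+\frac{\ell_R(q)}\beta.\tag{13}$$
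Minimizing over $y$ at fixed $\lambda=y/\beta$ gives $\sqrt{F(q,\lambda)}$. Hence $W=\max_q\inf_{\beta,w}\Psi$. This identity also holds when $\xi(0)=0$.

**Lemma B1.** *Suppose that $R>0$ and $W<\sqrt{2\kappa}$. Let $(q,\beta,w)$ attain $W$, and put*
$$g(s)=\xi(s)-\int_0^s\frac{s-t}{z(t)^2}\,dt .$$
*Then $w>0$, the function $g$ has its unique maximum on $[0,1)$ at $q$, and*
$$g'(q)=0,\qquad g(q)=2b/y^2,\qquad \ell_R(q)=\beta^2\theta(q)/2.$$

*Proof.* The hypothesis implies that $b>0$. At $w=0$ we have $\Psi=\beta/2+\kappa/\beta\ge\sqrt{2\kappa}$, so the minimizer has $w>0$. Stationarity in $w$ and $\beta$ gives
$$g(q)=\frac{2b}{y^2},\qquad 1-g(q)=\int_0^{q_R}\frac{1-t}{z(t)^2}\,dt.\tag{14}$$

Consider other parameters $(\tilde q,\tilde\beta,\tilde w)$, with associated $\tilde y$ and $\tilde z$. Insert the tangent inequalities
$$\frac1{\tilde z}\ge\frac2z-\frac{\tilde z}{z^2},\qquad\frac1{\tilde y}\ge\frac2y-\frac{\tilde y}{y^2}$$
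into Eq. (12). By Eq. (14), the result is
$$\Psi(\tilde q,\tilde\beta,\tilde w)\ge W+\tfrac12\tilde w\,[g(\tilde q)-g(q)].$$
Equality requires $\tilde y=y$ and $\tilde z=z$ on $[0,q_R]$.

Suppose that $\tilde q\in[0,q_R]$ has $g(\tilde q)\ge g(q)$, and let $(\tilde\beta,\tilde w)$ minimize $\Psi(\tilde q,\cdot)$. Maximality of $q$ forces equality. There are two cases to exclude.

* If $\tilde q>q$, then on $(q,\tilde q)$ the slopes of $\tilde z$ and $z$ are $-y$ and $-\beta$, which differ.
* If $\tilde q<q$, then on $(\tilde q,q)$ the function $\tilde z$ is proportional to $1-s$. The function $z$ is not, because $w>0$ and $q<1$.

Thus $q$ is the unique maximizer on $[0,q_R]$.

Eq. (14) also gives, for all $s\in[0,1)$,
$$g(s)-g(q)+(1-s)g'(s)=-\theta(s)+\int_s^{q_R}\frac{1-t}{z(t)^2}\,dt.\tag{15}$$
The right side is negative for $s>q_R$. So $(g(s)-g(q))/(1-s)$ strictly decreases there from a nonpositive value, and $q$ is the unique maximizer on $[0,1)$.

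It follows that $g'(q)=0$, since $g'(0)\ge0$ covers the endpoint. Setting $s=q$ in Eq. (15) gives $\theta(q)=2\ell_R(q)/\beta^2$. ∎

**Proof of Proposition 2.** For Eq. (2), apply Lemma A2 on a finite grid. At each grid point choose $(\beta,w)$ with $\Psi\le W+\epsilon/4$, and use $\sqrt{2\theta\ell}\le\beta\theta/2+\ell/\beta$. By Eq. (13), outside an event of probability $e^{-Ln}$, the inequality $T(R)>W+\epsilon$ implies that
$$M(q)\ge f_{b,q}\big(y,\beta(1-q)\big)+\epsilon/4$$
at some grid point. Lemma A3 and a union bound give Eq. (2).

For Eq. (3), take the optimizer in Lemma B1 and set
$$\rho=q+\beta(1-q)/y<1.$$
Then $z(t)\ge y(\rho-t)$, with equality on $[0,q]$. The field $x\mapsto h(\sqrt\rho\,x)$ is a landscape with kernel $\xi(\rho\,\cdot)$. Its function $G$ in Lemma A4 satisfies
$$G(s)=\frac{y^2}2\xi(\rho s)-\frac12\int_0^{\rho s}\frac{\rho s-t}{(\rho-t)^2}\,dt\le\frac{y^2}2g(\rho s),$$
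with equality at $s=q/\rho$. Hence $G$ has the unique maximizer $q/\rho$, with value $b$. Since $y(\rho-q)=\beta(1-q)$, Lemma A4(b) gives
$$\mathbb P\Big(M(q)\ge f_{b,q}\big(y,\beta(1-q)\big)-\epsilon\Big)\ge e^{-n(b+\epsilon)}.\tag{16}$$

Next, $g'(q)=0$ implies that, for $0<s<1$,
$$\beta^2\xi_q(s)+s+\log(1-s)=\beta^2\big[g(q+(1-q)s)-g(q)\big]<0.$$
Because $\ell_R(q)=\beta^2\theta(q)/2$, Lemma A5 gives $M(q)+\beta\theta(q)\lesssim T(R+\epsilon)$. For the same reason, Eq. (13) reads
$$W=f_{b,q}\big(y,\beta(1-q)\big)+\beta\theta(q).$$
Combining these statements with Eq. (16) proves Eq. (3). ∎

## Appendix C: From level sets to sensors

We now prove Theorem 1, first assuming that $\xi(0)>0$. By Lemma A1, with probability tending to one all rewards are bounded in absolute value by a constant $C(\xi,\kappa)$.

*Achievability.* Suppose that $R>0$ and $W(R,\kappa)<\sqrt{2\kappa}$. For small $\epsilon$, put $E=W(R-2\epsilon,\kappa-4\epsilon)-\epsilon$. Call an action good if
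$$\nu(r_a\ge E)\ge e^{-n(R-\epsilon)}.$$
By Eq. (3), each action is good with probability at least $e^{-n(\kappa-R-\epsilon)}$. With probability tending to one, there are at least $\lfloor e^{nR}\rfloor$ good actions. Keep the first $\lfloor e^{nR}\rfloor$ of them.

Conditionally on which actions are good, their landscapes are independent and rotation invariant. A fixed stimulus therefore lies in none of the sets $\{r_a\ge E\}$ with probability at most
$$\big(1-e^{-n(R-\epsilon)}\big)^{\lfloor e^{nR}\rfloor}\to0.$$
Letting $\epsilon\to0$ gives $W_n(R)\ge W-o(1)$ in probability. Monotonicity and continuity extend this to the rates at which $W=\sqrt{2\kappa}$. At $R=0$, the value $W_n(0)$ is a maximum of $A$ independent Gaussians of variance $(\xi(0)+o(1))/n$, so it tends to $W(0,\kappa)$.

Mutual information is convex in the channel, so $V_n$ is concave. Since $V_n\ge W_n$, we obtain $V_n\ge\widehat W-o(1)$.

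*Converse.* For a channel $p(a|x)$ with output law $p(a)$, let
$$\iota=\frac1n\log\frac{p(Y|X)}{p(Y)}.$$
Fix $\delta>0$. For $I\in\{0,\delta,\dots,\lceil\kappa/\delta\rceil\delta\}$, put $E_I=W(I+\delta,\kappa+3\delta)+\delta$. Call an action $I$-exceptional if its landscape has $T(I+\delta)>E_I$. By Eq. (2) and Markov's inequality, with probability tending to one there are at most $e^{n(I-3\delta/2)}$ such actions for every $I$. Fix an environment with this property.

Let $\mathcal B_I$ be the event $\{I-\delta<\iota\le I\}$, except that $\mathcal B_0=\{\iota\le0\}$. On $\mathcal B_I$ we have $p(Y)\le e^{-n(I-\delta)}$. Thus $\mathcal B_I$ occurs with an $I$-exceptional output with probability at most $e^{-n\delta/2}$.

Every other action satisfies $\nu(r_a>E_I)\le e^{-n(I+\delta)}$. So $\mathcal B_I$ occurs with such an output and with $r_Y(X)>E_I$ with probability at most
$$\sum_ap(a)\,e^{nI}e^{-n(I+\delta)}=e^{-n\delta}.$$
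For $\iota>\kappa$, we use instead that $\nu(\max_ar_a>\sqrt{2\kappa}+\delta)\to0$ in probability, by a Gaussian union bound.

Letting $\delta\to0$ and using uniform continuity of $W$, we conclude that
$$\langle r_Y(X)\rangle\le\langle W(\iota_+,\kappa)\rangle+o(1)\tag{17}$$
in probability, uniformly over all channels.

If the channel has at most $e^{nR}$ outputs, then $\iota>R+\delta$ has probability at most $e^{-n\delta}$. Hence $W_n\le W+o(1)$.

For any channel, $n\iota\le-t$ has probability at most $e^{-t}$. So $I[X;Y]\le nR$ implies that $\langle\iota_+\rangle\le R+1/n$. Eq. (17) and Jensen's inequality give $V_n\le\widehat W+o(1)$.

All these functions are nondecreasing in $R$ and constant for $R\ge\kappa+1$, and the limits are continuous. The convergence is therefore uniform in $R$.

*The case $\xi(0)=0$.* Replace $r_a$ by $\sqrt{1-\epsilon}\,r_a+\sqrt{\epsilon/n}\,\gamma_a$, with independent standard Gaussians $\gamma_a$. The new kernel is $(1-\epsilon)\xi+\epsilon$. With probability tending to one, every reward changes by $O(\sqrt\epsilon)$, and so do $W_n$ and $V_n$.

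As $\epsilon\downarrow0$, the functions $q\mapsto\inf_\lambda F$ for the new kernels decrease to that for $\xi$. They are upper semicontinuous on a compact interval, so their maxima converge. The $O(\sqrt\epsilon)$ estimate makes this convergence uniform in $R$. Both limits therefore hold for $\xi$.

Finally, the full-information reward is $W_n(\kappa+1)\to\sqrt{2\kappa}$. The concave function $\widehat W$ is strictly increasing until it reaches this value. Inverting it gives the limit $R^*(D,\kappa)$. ∎

## Appendix D: Proofs of the corollaries

**Corollary 4.** Write $\xi_R=\xi(q_R)$. For $R>0$, the function $F(q_R,\lambda)$ exceeds $2\kappa\xi_R$ for every $\lambda$, and diverges as $\lambda\to\infty$. Hence $W>U$.

Since $(\lambda-1)\log(1-q)+\log(1+(\lambda-1)q)\le0$, we have
$$W^2\le\Big[\xi_R+\frac{1-\xi_R}\lambda\Big][2\kappa+2\lambda R]$$
for $\lambda\ge1$. The bound also holds for $0<\lambda<1$, where its right side exceeds $2\kappa$. Minimizing over $\lambda>0$ proves Eq. (5).

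The integrals $\int_{B_j}r_a\,d\nu$ are independent Gaussians across actions. Therefore
$$U_n(R)=\big(\sqrt{2\kappa}+o(1)\big)s_n,\qquad s_n=\sup_{(B_j)}\sum_j\Big(\iint_{B_j\times B_j}\xi(x\cdot x')\,d\nu\,d\nu\Big)^{1/2}.$$
The number $s_n$ does not depend on $\kappa$. By Theorem 1 and the tail bound in Lemma A1, $U_n\le\mathbb EW_n\to W$. Letting $\kappa\to\infty$ in Eq. (5) gives $\limsup s_n\le\sqrt{\xi_R}$.

Conversely, let $0<q<q_R$. A cap $\{x\cdot e\ge\sqrt q\}$ has measure $(1-q)^{n/2}e^{o(n)}$, so $\lfloor e^{nR}\rfloor-1$ random caps cover all but a vanishing fraction of $S$. Turn them into disjoint cells, with one further cell for the remainder. The mean of a cell inside a cap has squared norm at least $q$. Jensen's inequality gives $\liminf s_n\ge\sqrt{\xi(q)}$, and we let $q\uparrow q_R$. The case $R=0$ is immediate. ∎

**Corollary 3.** As a function of $\kappa$, each $\sqrt F$ has the form $\sqrt{c(2\kappa+c')}$, with $0\le c\le1$ and $c'\ge0$. Its derivative is at most that of $\sqrt{2\kappa}$. So $\sqrt{2\kappa}-W$ is nondecreasing in $\kappa$, and so is its convex minorant $\sqrt{2\kappa}-\widehat W$. This proves monotonicity.

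Convexity of $\xi$ gives
$$(1-\xi(0))e^{-2R}\le1-\xi_R\le\xi'(1)e^{-2R}.$$
Eq. (5) then yields
$$c\sqrt\kappa\,e^{-2R}-C\le\sqrt{2\kappa}-W\le C\sqrt\kappa\,e^{-2R},$$
with constants depending only on $\xi$. The lower bound is convex in $R$, so both bounds also hold for $\widehat W$. Solving for $R$ gives $\frac14\log\kappa+O(1)$.

Let $j(q)$ be the expression minimized in Eq. (4). Since $R_0\le\kappa$, it suffices to consider $R\le\kappa$. Then $\Psi$ is convex in $(\beta,w)$. On $w=0$ its minimum is $\sqrt{2\kappa}$, attained at $\beta=\sqrt{2\kappa}$, and at that point
$$\partial_w\Psi=\frac{R-j(q)}{2\kappa}.$$
Thus $W=\sqrt{2\kappa}$ exactly when $j(q)\le R$ for some $q\le q_R$.

A minimizer $q_0$ of $j$ satisfies $2\kappa(1-q_0)\xi'(q_0)=q_0$. Hence
$$j(q_0)=\kappa\theta(q_0)-\tfrac12\log(1-q_0),$$
and $R\ge j(q_0)$ already implies $q_0\le q_R$. This proves Eq. (4) for $W$. The concave majorant of a continuous nondecreasing function first reaches its maximum at the same point, so Eq. (4) holds for $\widehat W$ as well. ∎

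**Corollary 5.** Here $\xi(q)\le q^2$ on $[0,1]$. Choose $t\ge1$ with $2\kappa+\log(1+t)\le t/2$, and let $R\le R_2:=\min\{\kappa,1/(4t)\}$. For $q>0$, take $\lambda=t/q$. Since $2\ell_R(q)\le2R-q$,
$$F(q,t/q)\le(1+qt)(2R-q/2)\le2R.$$
At $q=0$ we have $\inf_\lambda F=2R$. Hence $W=\sqrt{2R}$ on $[0,R_2]$.

At every sufficiently small positive $R$, the tangent to $\sqrt{2R}$ exceeds $\sqrt{2\kappa}$ on $[R_2,\infty)$, and so majorizes $W$ everywhere. Therefore $\widehat W=W$ near zero. ∎
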